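# A SHORT PROOF OF THE RELAXATION THEOREM FOR FUNCTIONALS WITH POINTWISE NONLOCALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of E. Stepanov's theorem on the functional

$$I(u):=\int_\Omega f(x,\{u_i(g_{ij}(x))\}_{i,j=1}^{k,l})\,d\mu_\Omega(x),\qquad u\in (L^p(\Theta))^k,\quad 1\le p\le+\infty,$$

where $\Omega$ and $\Theta$ are standard finite measure spaces, $\Theta$ is nonatomic, and the maps $g_{ij}\colon\Omega\to\Theta$ are nonsingular. If the matrix $\{g_{ij}\}$ is unifiable, the weak relaxation of $I$ equals its convexification (for $p=+\infty$, both have to be taken in the $*$-weak topology). Otherwise some integrand with values in $\{0,+\infty\}$ makes $I$ weakly lower semicontinuous but not convex. The first assertion comes from exchanging two functions along a sequence of Rademacher signs, the second from a level set of one explicit series. Neither Lyapunov's convexity theorem nor recovery sequences are needed.

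## 1. Introduction

Let $\Omega$ and $\Theta$ be Polish spaces carrying completed finite Borel measures $\mu_\Omega$ and $\mu_\Theta$, and let $\mu_\Theta$ be nonatomic. Leaving aside the trivial case $\mu_\Theta=0$, we normalize $\mu_\Theta(\Theta)=1$. Fix measurable maps $g_{ij}\colon\Omega\to\Theta$, $1\le i\le k$, $1\le j\le l$, which are *nonsingular*:

$$\mu_\Theta(e)=0\ \Longrightarrow\ \mu_\Omega(g_{ij}^{-1}(e))=0. \tag{1}$$

For $1\le p\le+\infty$ and an *integrand*, that is, a jointly measurable function $f\colon\Omega\times\mathbb R^{kl}\to\mathbb R\cup\{+\infty\}$, consider on $L^p_k:=(L^p(\Theta))^k$ the functional

$$I(u):=\int_\Omega f(x,\{u_i(g_{ij}(x))\}_{i,j=1}^{k,l})\,d\mu_\Omega(x). \tag{2}$$

As in [6], $I$ is understood to take values in $\mathbb R\cup\{+\infty\}$, so $I(u)<+\infty$ means that the function under the integral is summable. No growth or continuity condition is imposed on $f$.

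Throughout, "weak" means "$*$-weak" when $p=+\infty$. The *relaxation* $sc^-I$ is the greatest weakly lower semicontinuous minorant of $I$. The *convexification* $I^{**}$ is the greatest convex weakly lower semicontinuous minorant. Both may take the value $-\infty$, and convexity means convexity of the epigraph. Thus $sc^-I=I^{**}$ exactly when $sc^-I$ is convex.

For $p<+\infty$, Mazur's theorem shows that $I^{**}$ is also the greatest convex strongly lower semicontinuous minorant, which is the definition given in [6]. For $p=+\infty$ that definition has to be read in the $*$-weak sense, as above. With the norm topology the equality $sc^-I=I^{**}$ is false even without deviations (Example 2).

Functionals of the form (2) arise in control problems with shifted controls [7]. In the absence of deviations, the link between weak lower semicontinuity and convexity is classical [1, 3]. Stepanov and Zdorovtsev [8] studied the role of a condition called *unifiability* for $k=1$, $1<p<+\infty$ and bounded open subsets of $\mathbb R^n$. In the present generality, Stepanov [6, Theorem 3] showed that this condition is necessary and sufficient for $sc^-I=I^{**}$ to hold for all integrands. His is the only proof in this generality that we know.

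The purpose of this note is to simplify both halves of that proof.

- For sufficiency, [6] introduces orbits and obtains a nonatomic $\sigma$-algebra with the help of Kuratowski's isomorphism theorem. It then mixes two recovery sequences by applying Lyapunov's theorem to vector measures of growing dimension, with a separate argument for $p=1$. We mix two fixed functions in two complementary ways. The two energies add up to the original total, so one of them is at most the average, and no equation has to be solved. The argument is the same for all $p$.
- For necessity, [6] finds a set on which all unifiers are constant through a two-stage minimization of the measure of the largest level set. We take any level set of positive measure of a single series.

The plan of the counterexample, which is to force $u$ to be constant on a set and confine the constant to a nonconvex range, is taken from [6]. So is the passage from the scalar to the vectorial case. Mixing along oscillating sets is a classical device, and Theorem 1 is a relative of the fact that weakly closed decomposable sets over a nonatomic measure are convex (see [2, Theorem 2.3.17], and [4, 5] for related results). Encoding a sequence of sets by a ternary series is due to Szpilrajn (Marczewski) [9]. No result of these works is used in the proofs below.

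## 2. Unifiability of functions and invariant signs

Until Section 4 we take $k=1$ and write $g_j$ for $g_{1j}$ and $L^p$ for $L^p_1$.

**Definition 1** ([6]). *A measurable function $\gamma\colon\Theta\to\mathbb R$ is a unifier of the row $(g_1,\dots,g_l)$ if $\gamma\circ g_1=\dots=\gamma\circ g_l$ a.e. in $\Omega$. The row is unifiable if it has a unifier all of whose level sets $\gamma^{-1}(y)$, $y\in\mathbb R$, are $\mu_\Theta$-null.*

Borel functions of a unifier, linear combinations of unifiers and pointwise limits of sequences of unifiers are clearly unifiers. We call a measurable set $e\subset\Theta$ *invariant* if its characteristic function $\chi_e$ is a unifier, that is, if the sets $g_j^{-1}(e)$ agree up to null sets.

**Example 1** (cf. [6]). On $\Omega=\Theta=[0,1)$ with Lebesgue measure, take $g_1(x)=x$ and $g_2(x)=x+\alpha \bmod 1$. If $m\alpha$ is an integer for some integer $m\ge1$, then $mx \bmod 1$ is a unifier with finite level sets, so the pair is unifiable. For irrational $\alpha$, ergodicity makes every unifier a.e. constant, so the pair is not unifiable.

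Unifiability will be used only through the following consequence.

**Lemma 1.** *If $(g_1,\dots,g_l)$ is unifiable, there are unifiers $r_\nu\colon\Theta\to\{-1,1\}$ such that $\int_\Theta r_\nu\varphi\,d\mu_\Theta\to0$ for every $\varphi\in L^1$.*

PROOF: Let $\gamma$ be a unifier with null level sets. Its distribution function $F(t):=\mu_\Theta(\{\gamma\le t\})$ is continuous, so $F\circ\gamma$ is uniformly distributed on $[0,1]$. The Rademacher functions of this variable,

$$r_\nu:=(-1)^{\lfloor 2^\nu F\circ\gamma\rfloor},\qquad \nu\ge1,$$

are therefore orthonormal in $L^2$. They are unifiers, being Borel functions of $\gamma$. Bessel's inequality gives the required convergence for $\varphi\in L^2$, and it extends to $L^1$ by density because $|r_\nu|=1$. □

## 3. Convexity of the relaxation: scalar case

For $k=1$ the functional (2) reads

$$I(u)=\int_\Omega f(x,u(g_1(x)),\dots,u(g_l(x)))\,d\mu_\Omega(x). \tag{3}$$

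**Theorem 1.** *Let $1\le p\le+\infty$ and let $(g_1,\dots,g_l)$ be unifiable. Then the functional (3) satisfies $sc^-I=I^{**}$, both envelopes being $*$-weak when $p=+\infty$.*

PROOF: Let $E:=\{(u,a)\in L^p\times\mathbb R: I(u)\le a\}$. The epigraph of $sc^-I$ is the weak closure $\bar E$, so we have to show that $\bar E$ is convex.

Take $(u,a),(v,b)\in E$. With $r_\nu$ from Lemma 1, put

$$w_\nu^\pm:=\frac{u+v}{2}\pm r_\nu\,\frac{u-v}{2}.$$

Both sequences converge weakly to $(u+v)/2$. Indeed, if $\psi\in L^{p'}$, where $1/p+1/p'=1$, then Lemma 1 applies to $\varphi=(u-v)\psi\in L^1$.

For a.e. $x\in\Omega$ the sign $r_\nu(g_j(x))$ does not depend on $j$. Hence the two vectors $(w_\nu^\pm(g_j(x)))_{j=1}^l$ are the two vectors $(u(g_j(x)))_{j=1}^l$ and $(v(g_j(x)))_{j=1}^l$, in one order or the other. The functions under the integral in $I(w^\pm_\nu)$ are thus summable, and

$$I(w_\nu^+)+I(w_\nu^-)=I(u)+I(v)\le a+b.$$

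For each $\nu$ we can therefore choose $w_\nu\in\{w_\nu^+,w_\nu^-\}$ with $I(w_\nu)\le(a+b)/2$. The points $(w_\nu,(a+b)/2)$ lie in $E$ and converge weakly to the midpoint of $(u,a)$ and $(v,b)$.

This proves $\frac12(E+E)\subset\bar E$. Since the midpoint map is continuous in the weak topology, it follows that $\frac12(\bar E+\bar E)\subset\bar E$. A closed set that contains the midpoint of any two of its points is convex. □

**Corollary 1.** *If $(g_1,\dots,g_l)$ is unifiable and the functional (3) is weakly lower semicontinuous, then it is convex.*

We turn to the converse, for which we need one invariant set that cannot be split.

**Lemma 2.** *If $(g_1,\dots,g_l)$ is not unifiable, there is an invariant set $A$ with $\mu_\Theta(A)>0$ such that, for every invariant set $e$, the function $\chi_e$ is a.e. constant on $A$.*

PROOF: Since $L^1$ is separable, there are invariant sets $e_1,e_2,\dots$ whose characteristic functions are $L^1$-dense among those of all invariant sets. The function

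$$\gamma:=\sum_{\nu=1}^\infty 3^{-\nu}\chi_{e_\nu}$$

is a unifier, so by hypothesis it has a level set $A$ of positive measure. This set is invariant, because $\chi_A$ is a Borel function of $\gamma$. A ternary expansion with digits $0$ and $1$ is determined by its sum, so each $\chi_{e_\nu}$ is constant on $A$. By density, $\chi_e$ is a.e. constant on $A$ for every invariant $e$. □

**Theorem 2.** *If $(g_1,\dots,g_l)$ is not unifiable, there is an integrand $f\colon\Omega\times\mathbb R^l\to\{0,+\infty\}$ for which the functional (3) is weakly lower semicontinuous and not convex on every $L^p$, $1\le p\le+\infty$.*

PROOF: Take $A$ from Lemma 2 and let $B:=g_1^{-1}(A)$, so that $g_j^{-1}(A)=B$ up to a null set for every $j$. We have $\mu_\Omega(B)>0$. Otherwise every measurable subset of $A$ would have null preimages and so be invariant. As $\mu_\Theta$ is nonatomic, one such subset has measure strictly between $0$ and $\mu_\Theta(A)$, contrary to Lemma 2.

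Define

$$f(x,y):=\begin{cases}+\infty,& x\in B\ \text{ and }\ y\notin\{(0,\dots,0),(1,\dots,1)\},\\ 0,&\text{otherwise},\end{cases}$$

and, for $c=0,1$, let $Z_c:=\{u\in L^p: u=c\text{ a.e. on }A\}$. We claim that

$$I=0\ \text{ on } Z_0\cup Z_1,\qquad I=+\infty\ \text{ elsewhere}. \tag{4}$$

If $u\in Z_c$, then by (1) every $u\circ g_j$ equals $c$ a.e. on $B$, and so $I(u)=0$.

Conversely, suppose that $I(u)<+\infty$. For a.e. $x\in B$, all the points $g_j(x)$ lie in $A$, and the numbers $u(g_j(x))$ are all $0$ or all $1$. For a.e. $x\notin B$, none of the points $g_j(x)$ lies in $A$. Hence the sets $A_c:=A\cap\{u=c\}$, $c=0,1$, are invariant, and their preimages under $g_1$ cover almost all of $B$. Since $\mu_\Omega(B)>0$, condition (1) shows that some $A_c$ has positive measure. By Lemma 2 it then has full measure in $A$, that is, $u\in Z_c$. This proves (4).

Each $Z_c$ is weakly closed, being defined by the equations $\int_e u\,d\mu_\Theta=c\,\mu_\Theta(e)$ for measurable $e\subset A$. Thus $I$ is weakly lower semicontinuous. It vanishes at the constants $0$ and $1$ and is infinite at the constant $1/2$, so it is not convex. □

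The scalar case is now complete. The remark and example below concern the meaning of the envelopes and are not needed for the proof of the main theorem.

**Remark.** Theorem 1 also holds if the relaxation is defined as the greatest *sequentially* weakly lower semicontinuous minorant. Let $S$ be the smallest weakly sequentially closed set containing $E$. The proof above gives $\frac12(E+E)\subset S$. For any $z$, the set $\{z':(z+z')/2\in S\}$ is weakly sequentially closed, so it contains $S$ whenever it contains $E$. Using this first for $z\in E$ and then for $z\in S$, we get $\frac12(S+S)\subset S$.

Hence $S$ is convex, and therefore weakly closed. For $p<+\infty$ this is Mazur's theorem. For $p=+\infty$ it follows from the Krein–Šmulian theorem, by which a convex $*$-weakly sequentially closed subset of the dual of a separable Banach space is $*$-weakly closed. So $S=\bar E$, and the two relaxations agree.

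**Example 2.** Let $\Omega=\Theta=(0,1)$ with Lebesgue measure, $l=1$ and $g_1(x)=x$, which is unifiable. Put $f(x,y)=0$ for $y\in\{0,1/x\}$ and $f(x,y)=+\infty$ otherwise. Then $I$ vanishes on the set $Z$ of functions in $L^p$ of the form $\chi_e/x$ and is infinite elsewhere.

The convex hull of $Z$ contains $s/x$ for every simple function $s\colon(0,1)\to[0,1]$ vanishing near $0$. Approximating $x\chi_{(\varepsilon,1)}$ uniformly by such functions $s$ vanishing on $(0,\varepsilon]$, and then letting $\varepsilon\to0$, we find that the constant $1$ lies in the weakly closed convex hull of $Z$. By Theorem 1, $sc^-I(1)=0$ for every $p$.

(a) For $p=+\infty$, every convex combination of elements of $Z$ vanishes near $0$, and so lies at distance at least $1$ from the constant $1$. The greatest convex *norm* lower semicontinuous minorant of $I$ therefore equals $+\infty$ at $1$, and differs from $sc^-I$.

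(b) For $p=2$, no sequence $u_\nu\in Z$ converges weakly to $1$. Such a sequence would be bounded, whereas for every $\varepsilon\in(0,1)$

$$\|u_\nu\|_2^2=\int_0^1\frac{u_\nu}{x}\,dx\ \ge\ \int_\varepsilon^1\frac{u_\nu}{x}\,dx\ \longrightarrow\ \ln\frac1\varepsilon .$$

Thus recovery sequences, from which the argument in [6] starts, need not exist for a general integrand. Working with the closure of the epigraph avoids this difficulty.

## 4. Convexity of the relaxation: vectorial case

We return to an arbitrary $k$.

**Definition 2** ([6]). *The matrix $\{g_{ij}\}_{i,j=1}^{k,l}$ is unifiable if there are measurable functions $\gamma_1,\dots,\gamma_k\colon\Theta\to\mathbb R$, each having only $\mu_\Theta$-null level sets, such that the $kl$ functions $\gamma_i\circ g_{ij}$ are equal a.e. in $\Omega$.*

**Theorem 3** (Stepanov [6]). *Under the assumptions of Section 1, let $1\le p\le+\infty$, with the weak topology and both envelopes understood in the $*$-weak sense when $p=+\infty$.*

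(i) *If $\{g_{ij}\}$ is unifiable, then every functional (2) satisfies $sc^-I=I^{**}$ on $L^p_k$.*

(ii) *If $\{g_{ij}\}$ is not unifiable, there is an integrand $f\colon\Omega\times\mathbb R^{kl}\to\{0,+\infty\}$ for which the functional (2) is weakly lower semicontinuous on $L^p_k$ and not convex.*

PROOF: Give $\Theta':=\{1,\dots,k\}\times\Theta$ the product of the normalized counting measure and $\mu_\Theta$. This is again a standard nonatomic probability space. Identify a $k$-tuple $u$ of functions on $\Theta$ with the function $u'(i,t):=u_i(t)$ on $\Theta'$. This identifies $L^p_k$ with $L^p(\Theta')$ and $L^{p'}_k$ with $L^{p'}(\Theta')$, and so preserves convexity and the weak topologies.

The maps $g'_{ij}(x):=(i,g_{ij}(x))$ are nonsingular and satisfy $u'\circ g'_{ij}=u_i\circ g_{ij}$. Hence (2) is the scalar functional (3), with the same integrand, for the row formed by the $kl$ maps $g'_{ij}$.

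By the same identity, $\gamma'$ is a unifier of this row exactly when all the $\gamma_i\circ g_{ij}$ agree a.e. Moreover, the level set $\{\gamma'=y\}=\bigcup_i\{i\}\times\{\gamma_i=y\}$ is null exactly when every $\{\gamma_i=y\}$ is null. So the row is unifiable if and only if the matrix is, and (i) and (ii) are Theorems 1 and 2 on $\Theta'$. □
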